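# The parallel complexity of deterministic cutter methods for finding the minimal norm common fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far simultaneous evaluation can shorten the computation of the minimal norm common fixed point of cutters on $\mathbb R^N$. A method is deterministic, evaluates all the cutters at $Q$ points per round, and is charged only for its rounds. Put $M=N^2/(N+\log^2Q)$. Suppose that the solution lies in the unit ball, that a linear error bound holds with constant $\kappa\ge2$, that the tolerance $\varepsilon$ is small, and that $M$ is large. We prove that the optimal number of rounds has order $\kappa^2/\varepsilon^2$ if $\kappa/\varepsilon\le\sqrt M$, and order $M\log(\kappa/\varepsilon)$ if $\kappa/\varepsilon\ge M$. Between these ranges we determine it up to a factor $O(\log M)$. Thus, in both ranges, $e^{\sqrt N}$ points per round are only a constant factor better than one. The lower bound holds for subgradient projections, and the same law governs deterministic Lipschitz convex minimization over a Euclidean ball. We also show that Halpern's residual rate $1/n$ for nonexpansive operators is optimal in order among deterministic $n$-round methods when $N\ge4n\log(4nQ)$.

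*Key words and phrases:* cutter, minimal norm solution, simultaneous method, parallel complexity, weak net.

## 1. Introduction

Let $T_1,\dots,T_m:\mathbb R^N\to\mathbb R^N$ be cutters such that $S:=\bigcap_{i=1}^m\operatorname{Fix}T_i$ is nonempty. We consider the problem

$$\text{minimize }\ \tfrac12\|x\|^2\qquad\text{subject to }\ x\in S, \tag{1.1}$$

and denote its solution by $x^*$.

Simultaneous methods for finding a point of $S$ go back to Cimmino [9]; see [7]. Nimana and Artsawang [22] combined them with the shrinking step of Boţ, Csetnek and Meier [5]. They proved that the iteration

$$x_{k+1}=\delta_kx_k+\lambda_k\Big(\sum_{i=1}^m\omega_i(\delta_kx_k)T_i(\delta_kx_k)-\delta_kx_k\Big) \tag{1.2}$$

converges strongly to $x^*$, in any Hilbert space, under demi-closedness and suitable conditions on the parameters. Rates become available under an error bound such as

$$\operatorname{dist}(x,S)\le\kappa\,r(x)\quad\text{for all }x,\qquad\text{where }r(x):=\max_i\|T_ix-x\|. \tag{1.3}$$

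Under a bound of this kind, Barros, Behling, Guigues and Santos [4] obtained the rate $O(k^{-1/2})$ for related Halpern-type iterations.

The attraction of simultaneous methods is that their evaluations can be made in parallel. We ask how much parallel evaluation can achieve at best. In one *round*, a method chooses at most $Q$ points, on the basis of all earlier answers, and receives the values of all the operators at these points. Other computations are free. For instance, one step of (1.2) is a round with $Q=1$, whatever weights are computed from the answers.

Let $\mathcal R(N,Q,\kappa,\varepsilon)$ be the least number of rounds in which a deterministic method finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$, for all cutters satisfying (1.3) and $\|x^*\|\le1$.

Sequential complexity, $Q=1$, is classical for convex minimization [21]. Nemirovski [20] raised the parallel question and proved a lower bound of order $(N/\log(NQ))^{1/3}\log(1/\varepsilon)$ on the cube; see also [12]. For Lipschitz convex functions on the Euclidean ball and $Q$ polynomial in $N$, Bubeck, Jiang, Lee, Li and Sidford [6] showed that the subgradient method is optimal for about $\sqrt N$ rounds, up to logarithmic factors. Improving on [13], they also gave a randomized method with $\tilde O(N^{1/3}\varepsilon^{-2/3})$ rounds. A lower bound of order $N/\log N$ is known for exact submodular minimization [8]. These lower bounds hold for randomized methods too. We know of no better ones for deterministic methods, and of no matching bounds that describe the dependence on $Q$.

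Our main result, Theorem 4.2, supplies such bounds. Put

$$M:=\frac{N}{1+(\log Q)^2/N}.$$

If $\kappa\ge2$, $\varepsilon$ is sufficiently small and $M$ is sufficiently large, then

$$c\,M\log\Big(1+\frac{\kappa^2}{M\varepsilon^2}\Big)\ \le\ \mathcal R(N,Q,\kappa,\varepsilon)\ \le\ C\min\Big\{\frac{\kappa^2}{\varepsilon^2},\ M\log\frac\kappa\varepsilon\Big\}. \tag{1.4}$$

Here and below, $c$ and $C$ denote positive absolute constants. The two sides have the same order if $\kappa/\varepsilon\le\sqrt M$ or $\kappa/\varepsilon\ge M$, and otherwise differ by a factor $O(\log M)$. This result and its proof have three consequences.

1. If $\kappa^2/\varepsilon^2\le N$, then (1.2), with suitable parameters, is optimal up to a constant. This holds even against deterministic methods that use $\exp(N\varepsilon/\kappa)$ points per round.
2. If $\kappa/\varepsilon\ge N$, then the best deterministic speed-up from $Q$ points per round has order $1+(\log Q)^2/N$. It stays bounded up to $Q=e^{\sqrt N}$.
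3. Randomization is necessary for the parallel speed-ups of [6, 13]. With polynomial $Q$ and $\varepsilon=N^{-1/2}$, deterministic Lipschitz convex minimization needs order $N$ rounds, whereas [6] needs $\tilde O(N^{2/3})$.

The upper bound rests on the construction of $\exp(O(\sqrt{Nb}))$ points that meet every convex subset occupying more than a fraction $e^{-b}$ of a given convex body, for $1\le b\le N$. For the lower bound we track the Gaussian measure of a set of gradients compatible with all past answers. Concentration of measure lets us answer a whole round with gradients close to a single random vector.

Section 2 collects the tools. Section 3 presents the algorithm and the upper bounds. Section 4 proves the lower bound, using convex feasibility problems. Section 5 treats nonexpansive operators, and Section 6 states what remains open.

## 2. Preliminaries

An operator $T$ with a fixed point is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}T$. Then $\operatorname{Fix}T$ is closed and convex, and

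$$\|Tx-z\|^2\le\|x-z\|^2-\|Tx-x\|^2\qquad(z\in\operatorname{Fix}T); \tag{2.1}$$

see [7]. We write $B$ for the closed unit ball and $P_E$ for the metric projection onto $E$. The rules defining a method are assumed to be Borel measurable, and selections in the probabilistic arguments are made measurably.

**Proposition 2.1.** *If (1.3) holds and $\|x^*\|\le1$, then for every $x$,*

$$-\langle x^*,x-x^*\rangle\le\kappa r(x),\qquad \|x-x^*\|^2\le\|x\|^2+2\kappa r(x)-\|x^*\|^2 .$$

*Proof.* Since $\langle x^*,P_Sx-x^*\rangle\ge0$, we have $-\langle x^*,x-x^*\rangle\le\langle x^*,P_Sx-x\rangle\le\kappa r(x)$. The second inequality follows by expanding the square. □

Let $\nu$ be the standard Gaussian measure on $\mathbb R^N$. We use the following standard estimates; see [19] for (i), [11] for (iii), and [2, 3] for the others.

**Proposition 2.2.**

(i) *If $\nu(A)>0$ and $t>0$, then $\nu\{v:\operatorname{dist}(v,A)>t\}\le e^{-t^2/4}/\nu(A)$.*

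(ii) *(Borell) If $K$ is symmetric and convex with $\nu(K)\ge3/4$, then $\nu(tK)\ge1-3^{-(t+1)/2}$ for $t\ge1$.*

(iii) *An $N\times n$ standard Gaussian matrix, $n\le N$, has operator norm greater than $3\sqrt N$ with probability at most $e^{-N/2}$.*

(iv) *If $E$ is a subspace with $\dim E\ge N/2$, then $\nu\{v:\|P_Ev\|^2<N/4\}\le e^{-N/32}$.*

(v) *If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $t>0$, then $\mathbb P\{\langle u,x\rangle>t\|x\|\}\le e^{-dt^2/2}$ for every $x$.*

We also need four classical theorems; see [3, 14, 16].

**Proposition 2.3.**

(i) *(Prékopa) Convolutions of log-concave densities are log-concave.*

(ii) *(Grünbaum) A log-concave probability density gives mass at least $1/e$ to each closed half-space containing its mean.*

(iii) *(John) Every convex body has an affine image $P$ with $B\subseteq P\subseteq NB$.*

(iv) *(Kirszbraun) A nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.*

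## 3. Algorithm and its convergence

Throughout this section, (1.3) holds with $\kappa\ge1$, $\|x^*\|\le1$, and $0<\varepsilon\le1$. We first record an explicit rate for (1.2). Its order agrees with that in [4].

**Proposition 3.1.** *In (1.2), let $\lambda_k=1$ and $\delta_k=1-1/k$, and put all the weight on an operator with the largest residual. Then $\|x_{n+1}-x^*\|\le\kappa/\sqrt n$ for all $n\ge1$.*

*Proof.* Put $y_k=\delta_kx_k$ and $e_k=\|x_k-x^*\|^2$. Since $y_k-x^*+x^*/k=\delta_k(x_k-x^*)$, Proposition 2.1 gives $\|y_k-x^*\|^2\le\delta_k^2e_k+2\kappa r(y_k)/k$. By (2.1),

$$e_{k+1}\le\delta_k^2e_k+\frac{2\kappa r(y_k)}k-r(y_k)^2\le\delta_k^2e_k+\frac{\kappa^2}{k^2}.$$

Hence $k^2e_{k+1}\le(k-1)^2e_k+\kappa^2$. Summing over $k\le n$ proves the claim. □

To use many points per round, we need the following notion. It is a weak $e^{-b}$-net in the sense of [1], taken with respect to volume.

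**Definition 3.1.** A finite subset $X$ of a convex body $P$ is a *$b$-net* for $P$ if every convex subset of $P$ disjoint from $X$ has volume at most $e^{-b}\operatorname{vol}P$.

By Grünbaum's theorem, the centroid alone is a $\frac13$-net.

For a point $x$ with $r(x)>0$, choose $i$ with $\|T_ix-x\|=r(x)$ and put

$$\ell_x(y):=r(x)+\frac{\langle x-T_ix,\,y-x\rangle}{r(x)}.$$

If $r(x)=0$, put $\ell_x:=0$. The function $\ell_x$ is affine and 1-Lipschitz, and the cutter inequality gives $\ell_x(x^*)\le0$. Put also $\Psi(x):=\|x\|^2+2\kappa r(x)$.

---

**Algorithm 1** A simultaneous cutter method with weak nets

**Initialization:** Choose $b>0$ and a number of rounds $n$. Put $P_0:=2B$.

**Iterative steps:** For $k=0,\dots,n-1$, choose a $b$-net $X_k$ for $P_k$, evaluate the cutters on $X_k$, and put

$$P_{k+1}:=\big\{y\in P_k:\ \|y\|^2+2\kappa\ell_x(y)\le\Psi(x)-\varepsilon^2/2\ \text{ for all }x\in X_k\big\}.$$

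Stop early if $P_{k+1}$ has empty interior.

**Output:** A queried point $\hat x$ with the least value of $\Psi$.

---

The main task is to find small nets. We build them from averages of random points. The *depth* of a point $x$ in a convex body $D$ is the infimum of $\operatorname{vol}(D\cap H)/\operatorname{vol}D$ over closed half-spaces $H$ containing $x$.

**Lemma 3.1.** *Let $k\ge1$, and let $X_0,\dots,X_k$ be independent and uniform in a convex body $D\subset\mathbb R^N$. With probability at least $1/2$, their average $\bar X$ has depth at least $\exp(-6N/k-2)$ in $D$.*

*Proof.* Write $\operatorname{Ent}$ for differential entropy. Let $Y_i$ be the average of the $k$ points other than $X_i$. The $Y_i$ have a common log-concave density $\phi$, and their average is $\bar X$. As in Cover and Zhang [10], Gibbs' inequality and the convexity of $-\log\phi$ give

$$\operatorname{Ent}(\bar X)\le-\mathbb E\log\phi(\bar X)\le\operatorname{Ent}(Y_0).$$

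Moreover, $\operatorname{Ent}(\bar X\mid X_0)=\operatorname{Ent}(Y_0)-N\log(1+1/k)$. The mutual information of $X_0$ and $\bar X$ is therefore at most $N/k$.

Let $\mu$ be the law of $X_0$, and let $\mu_x$ be its conditional law given $\bar X=x$. The mutual information is the expectation of the relative entropy $\operatorname{KL}(\mu_{\bar X}\|\mu)$. By Markov's inequality, this relative entropy is at most $2N/k$ with probability at least $1/2$.

The density of $\mu_x$ is proportional to $\mathbf 1_D(y)\,\phi\big(((k+1)x-y)/k\big)$, so it is log-concave. By exchangeability its mean is $x$, for almost every $x$. Thus $\mu_x(H)\ge1/e$ for every closed half-space $H\ni x$. Passing to the partition $\{H,H^c\}$, we get

$$\operatorname{KL}(\mu_x\|\mu)\ge\frac1e\log\frac1{\mu(H)}-\log2 .$$

On the event above, it follows that $\log(1/\mu(H))\le e(2N/k+\log2)\le6N/k+2$ for all these $H$. □

**Theorem 3.1.** *There is an absolute constant $C_1$ such that, for $1\le b\le N$, every convex body $P\subset\mathbb R^N$ has a $b$-net with at most $\exp(C_1\sqrt{Nb})$ points.*

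*Proof.* By affine invariance, assume that $B\subseteq P\subseteq NB$. Let $\mu$ be the uniform probability on $P$. Put

$$k=\lceil\sqrt{N/b}\,\rceil,\qquad\alpha=e^{-6N/k-2},\qquad s=\lceil2b/\alpha\rceil,\qquad\sigma=\frac{\alpha e^{-b}}{6N}.$$

Over each of its hyperplane sections, $P$ contains a cone of height at least one. Hence a slab of width $w$ has $\mu$-measure at most $Nw$.

Let $\mathcal H$ consist of the half-spaces $\{y:\langle a',y\rangle\le t'\}$, where $a'$ runs through a $(\sigma/N)$-dense subset of the unit sphere with at most $(3N/\sigma)^N$ elements, and $t'\in\sigma\mathbb Z\cap[-N-2,N+2]$. For each unit vector $a$ and each $|t|\le N$, there is $H\in\mathcal H$ with

$$P\cap\{\langle a,\cdot\rangle\le t\}\ \subseteq\ P\cap H\ \subseteq\ \{\langle a,\cdot\rangle\le t+3\sigma\}. \tag{3.1}$$

Let $\mathcal D$ be the family of those intersections of $P$ with at most $s$ members of $\mathcal H$ which have measure at least $e^{-b}$. Then

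$$\log|\mathcal D|\le s\log(1+|\mathcal H|)\le\exp(O(\sqrt{Nb})).$$

Fix $D\in\mathcal D$ and draw $k+1$ independent points from $\mu$. They all lie in $D$ with probability at least $e^{-b(k+1)}$. Conditionally on this event, they are independent and uniform in $D$. By Lemma 3.1, their average has depth at least $\alpha$ in $D$ with probability at least

$$p:=\tfrac12e^{-b(k+1)}\ge\tfrac12e^{-3\sqrt{Nb}}.$$

Take $\lceil p^{-1}(1+\log|\mathcal D|)\rceil$ independent averages of this kind. By the union bound, some realization $X$ contains, for every $D\in\mathcal D$, a point of depth at least $\alpha$ in $D$. This set has the required size.

Suppose that a convex set $P'\subseteq P$ avoids $X$ and has $\mu(P')>e^{-b}$. We construct members $P=D_0\supseteq\dots\supseteq D_s$ of $\mathcal D$, all containing $P'$. Given $D_j$ with $j<s$, choose $x\in X$ of depth at least $\alpha$ in $D_j$. Since $x\notin P'$, there is a unit vector $a$ with $\langle a,y\rangle\le t:=\langle a,x\rangle$ on $P'$. Take $H$ as in (3.1), and put $D_{j+1}=D_j\cap H$. This set contains $P'$, so it belongs to $\mathcal D$. Moreover,

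$$\mu(D_j\setminus D_{j+1})\ge\alpha\mu(D_j)-3N\sigma\ge\tfrac\alpha2\mu(D_j).$$

Therefore $\mu(P')\le(1-\alpha/2)^s\le e^{-b}$, a contradiction. □

**Theorem 3.2.** *If $n>(N/b)\log(20\kappa/\varepsilon^2)$, then the output of Algorithm 1 satisfies $\|\hat x-x^*\|\le\varepsilon$. Consequently, if $\kappa\ge2$ and $\log Q\le N$, then*

$$\mathcal R(N,Q,\kappa,\varepsilon)\le CM\log(\kappa/\varepsilon).$$

*Proof.* By Proposition 2.1, it suffices to show that some queried point has $\Psi(x)\le\|x^*\|^2+\varepsilon^2$. Suppose that none does, and put $\varrho=\varepsilon^2/(10\kappa)$. For every queried $x$ and every $y\in x^*+\varrho B$,

$$\|y\|^2+2\kappa\ell_x(y)\le\|x^*\|^2+5\kappa\varrho\le\Psi(x)-\varepsilon^2/2 .$$

So every $P_k$ contains $x^*+\varrho B$, and the algorithm does not stop early. On the other hand, $P_{k+1}$ is convex and avoids $X_k$, because $\ell_x(x)=r(x)$. It follows that $(\varrho/2)^N\le e^{-bn}$, contrary to the choice of $n$.

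For the last assertion we may assume that $C_1\ge1$. If $\log Q\ge C_1\sqrt N$, use Theorem 3.1 with $b=(\log Q)^2/(C_1^2N)$. Otherwise use centroids, with $b=1/3$. In both cases $|X_k|\le Q$ and $N/b\le CM$. □

## 4. Minimal norm solution to convex feasibility problems

Let $\Phi$ be a convex function on $\mathbb R^N$ with $\{\Phi\le0\}\ne\emptyset$, and let $\Phi'$ be a selection of its subgradients. The associated *subgradient projection* is

$$Tx=x-\frac{\Phi(x)}{\|\Phi'(x)\|^2}\Phi'(x)\quad\text{if }\Phi(x)>0,\qquad Tx=x\quad\text{otherwise}.$$

It is a cutter with $\operatorname{Fix}T=\{\Phi\le0\}$, and $T-I$ is demi-closed at $0$ [7, Section 4.2]. Our hard instances have this form. They come from the following theorem.

**Theorem 4.1.** *Let $c_0=10^{-12}$, and let $n,J$ be positive integers with*

$$n\le c_0N,\qquad\log Q\le c_0N/\sqrt n. \tag{4.1}$$

*Consider a deterministic method that asks, in each round, for the value and one subgradient of a convex function at $Q$ or fewer points of $\mathbb R^N$. There are a 1-Lipschitz polyhedral convex function $f$, a subgradient selection, and a point $z\in B$ such that*

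$$f(z)\le-10^{-6J}/\sqrt n,$$

*while $f(x)\ge0$ at every point $x$ queried in the first $Jn$ rounds.*

*Proof.* Put $L=10^{-4}N/\sqrt n$ and $\theta=10^{-3}$. Then

$$10^8\sqrt n\le L\le10^{-4}N,\qquad nQ\le e^{2L}.$$

Define levels by $h_0=0$ and $h_{j+1}=h_j-\theta^{2j}N/100$. We construct a $4\sqrt N$-Lipschitz polyhedral convex function $\tilde f$ and a point $\tilde z$ with $\|\tilde z\|\le4\sqrt{nN}$ such that

$$\tilde f\ge h_{J-1}\ \text{ at all queries},\qquad\tilde f(\tilde z)\le h_{J-1}-\theta^{2J-2}N/7. \tag{4.2}$$

The theorem follows on putting $f(x)=\big(\tilde f(4\sqrt{nN}\,x)-h_{J-1}\big)/(16N\sqrt n)$. This transformation is fixed in advance, so we may regard the method as querying $\tilde f$. We may also assume that no round is empty and no point is queried twice.

**Step 1. The invariant.** We maintain a growing finite family $\mathcal F$ of affine functions, initially empty. Each query $x$ is answered with the value $t_x$ and the gradient of a member of $\mathcal F$ that is maximal at $x$. Every function added later will be at most $t_x$ at $x$. All the answers are then valid for the final function $\tilde f:=\max\mathcal F$.

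The rounds are divided into phases $j=0,\dots,J-1$, each of length $n$. Phase $j$ has a center $z_j$, where $z_0=0$, and uses functions of the form

$$\pi_{j,g}(x):=h_j+\theta^j\langle g,x-z_j\rangle .$$

We also maintain a closed symmetric convex set $K$ such that

$$\pi_{j,g}(x)\le t_x\quad\text{for all }g\in K\text{ and all queries }x\text{ of earlier rounds}. \tag{4.3}$$

At the start of each phase we will have $\nu(K)\ge0.99$. Initially $K=\mathbb R^N$.

**Step 2. One phase.** Fix the outcomes of the earlier phases and put $w_0=0$. Round $k=1,\dots,n$ of phase $j$ proceeds as follows. Step 3 shows that $\nu(K)\ge3/4$ at the start of each round.

(1) For each query $x\ne z_j$, choose $q_x\ge0$ so that the cap

$$A_x:=\{g\in K:\langle g,x-z_j\rangle\ge q_x\}$$

has Gaussian measure $e^{-3L}$. This is possible because $K$ is symmetric and $\nu(K)\ge3/4$. For $x=z_j$, put $q_x=0$ and $A_x=K$.

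(2) Draw $v_k$ from $\nu$, independently of the past. For each query $x$ of this round, put $g_x=P_{A_x}v_k$ and $\zeta_x=g_x-v_k$. Add all the functions $\pi_{j,g_x}$ to $\mathcal F$, as (4.3) permits, and then answer the queries. This gives

$$t_x\ge h_j+\theta^jq_x\ge h_j. \tag{4.4}$$

(3) Call a vector $v$ drawn in an earlier phase $j-d$ *frozen* if $|\langle v,w_{k-1}\rangle|\ge2^dN$. Let $E_k$ be the orthogonal complement of $v_1,\dots,v_{k-1}$ and the frozen vectors. Put

$$u_k=P_{E_k}v_k,\qquad w_k=w_{k-1}+u_k.$$

The freezing device is borrowed from discrepancy theory [17].

(4) Intersect $K$ with the slab $\{g:|\langle g,w_k\rangle|\le N/100\}$ and with the slabs $\{g:|\langle g,x-z_j\rangle|\le q_x\}$ for all queries $x$ of this round. By (4.4), property (4.3) is preserved.

The phase is aborted after round $k$ unless

$$\|\zeta_x\|\le5\sqrt L\ \text{ for all its queries},\qquad\big\|[v_1\ \cdots\ v_k]\big\|\le3\sqrt N,\qquad\|u_k\|^2\ge N/4. \tag{4.5}$$

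After an abort, put the remaining $u_i$ equal to zero. Call the phase *successful* if it is not aborted and

$$\begin{aligned}|\langle\zeta_x,w_n-w_k\rangle|&\le N/100&&\text{for each query }x\text{ of round }k\text{ of this phase},\\ |\langle\zeta_x,w_n\rangle|&\le2^dN&&\text{for each query }x\text{ of phase }j-d,\ d\ge1.\end{aligned} \tag{4.6}$$

**Step 3. A successful outcome exists.** Assume that the earlier phases were successful. Once a vector is frozen, its inner product with $w_k$ no longer changes, so it stays frozen for the rest of the phase. Thus $E_{k+1}\subseteq E_k\cap v_k^\perp$, and the $u_k$ are mutually orthogonal. Before an abort, we therefore have $\|w_k\|^2\le9nN$.

The vectors $v$ drawn in any one earlier phase satisfy $\sum_v\langle v,w_k\rangle^2\le9N\cdot9nN$. So at most $81n/4^d$ vectors of phase $j-d$ are frozen. Summing over $d$ gives

$$\dim E_k\ge N-28n\ge N/2.$$

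Next we estimate the loss of measure in (4). By symmetry, each query slab removes measure at most $2e^{-3L}$ from $K$. Under $\nu$, the functions $g\mapsto\langle g,u_i\rangle$ are independent and centered. Kolmogorov's maximal inequality gives

$$\nu\Big\{g:\max_{i\le k}|\langle g,w_i\rangle|>N/100\Big\}\le\frac{9\cdot10^4\,n}{N}\le0.01.$$

Hence $\nu(K)\ge0.98-2e^{-L}\ge3/4$ before an abort, as claimed.

The caps $A_x$ and the subspace $E_k$ are determined before $v_k$ is drawn. By Proposition 2.2(i), each query has $\|\zeta_x\|>5\sqrt L$ with probability at most $e^{-25L/4+3L}\le e^{-3L}$. Together with parts (iii) and (iv), this bounds the probability of an abort by

$$e^{-L}+e^{-N/2}+ne^{-N/32}<1/4.$$

Finally, let $\zeta$ be an already determined vector with $\|\zeta\|\le5\sqrt L$. Given the past, each later increment $\langle\zeta,u_i\rangle$ is a centered Gaussian with variance at most $25L$. By the exponential moment bound, a sum of at most $n$ such increments exceeds $sN$ in absolute value with probability at most

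$$2\exp\Big(-\frac{s^2N^2}{50nL}\Big)=2\exp(-2\cdot10^6s^2L).$$

So the probability that there is no abort but (4.6) fails is at most

$$2e^{2L}\Big(e^{-200L}+\sum_{d\ge1}\exp(-2\cdot10^6\,4^dL)\Big)<1/4.$$

We fix a successful outcome and write $w^{(j)}=w_n$.

**Step 4. Passing to the next phase.** Put $z_{j+1}=z_j-\theta^jw^{(j)}$. For $g\in K$, the slab for $w_n$ gives

$$\pi_{j+1,g/\theta}(x)=\pi_{j,g}(x)+\theta^{2j}\big(\langle g,w^{(j)}\rangle-N/100\big)\le\pi_{j,g}(x).$$

Thus (4.3) holds in phase $j+1$ after we replace $K$ by $\theta^{-1}K$. By Proposition 2.2(ii), the new set has measure at least $0.99$. This completes the induction over phases.

**Step 5. The final function.** Put $\tilde z=z_J$. Then $\|\tilde z\|\le3\sqrt{nN}/(1-\theta)\le4\sqrt{nN}$. Since $\|\zeta_x\|\le\sqrt N/20$, all gradients in $\mathcal F$ have norm at most $4\sqrt N$. The first part of (4.2) follows from (4.4).

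Let $g=v_k+\zeta$ be one of the vectors $g_x$ from round $k$ of phase $j$. It was chosen from $K$, so $|\langle g,w_{k-1}\rangle|\le N/100$. By (4.5),

$$\langle g,u_k\rangle\ge\|u_k\|\big(\|u_k\|-\|\zeta\|\big)\ge0.225N.$$

Also $v_k\perp w_n-w_k$, so (4.6) gives $|\langle g,w_n-w_k\rangle|\le N/100$. Altogether,

$$\langle g,w^{(j)}\rangle\ge N/5.$$

In phase $j+d$, each round changes the inner product of $v_k$ with the current partial sum by at most $9N$. There is no further change once $v_k$ is frozen. With (4.6), this yields $|\langle g,w^{(j+d)}\rangle|\le(2^{d+1}+9)N$. Consequently,

$$\pi_{j,g}(\tilde z)\le h_j-\theta^{2j}N\Big(\frac15-\sum_{d\ge1}\theta^d(2^{d+1}+9)\Big)\le h_j-0.18\,\theta^{2j}N.$$

Since $h_j\le h_{J-1}+0.02\,\theta^{2j}N$, the second part of (4.2) follows. □

We now choose the parameters. Put $M_0=4/c_0^2$.

**Lemma 4.1.** *Let $M\ge M_0$ and $0<\eta\le10^{-6}$. There are positive integers $n,J$ which satisfy (4.1) with $N-2$ in place of $N$, and for which*

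$$10^{-6J}/\sqrt n\ge\eta,\qquad Jn\ge cM\log\Big(1+\frac1{M\eta^2}\Big).$$

*Proof.* Put $n_0=\lfloor c_0^2M/4\rfloor$ and $A=\eta^{-2}$. Every positive integer $n\le n_0$ satisfies $n\le c_0(N-2)$ and

$$\log Q\le N/\sqrt M\le c_0(N-2)/\sqrt n.$$

If $A\le10^{12}n_0$, take $J=1$ and $n=\lfloor10^{-12}A\rfloor$, and use $M\log(1+A/M)\le A$. Otherwise take $n=n_0$ and $J=\lfloor\log(A/n_0)/\log10^{12}\rfloor$, and use $1+A/M\le(A/n_0)^2$. □

**Theorem 4.2.** *If $M\ge M_0$, $\kappa\ge2$ and $0<\varepsilon\le10^{-8}$, then*

$$c\,M\log\Big(1+\frac{\kappa^2}{M\varepsilon^2}\Big)\le\mathcal R(N,Q,\kappa,\varepsilon)\le C\min\Big\{\frac{\kappa^2}{\varepsilon^2},\ M\log\frac\kappa\varepsilon\Big\}.$$

*The lower bound already holds for a single subgradient projection of a polyhedral convex function.*

*Proof.* The upper bound follows from Proposition 3.1 and Theorem 3.2.

For the lower bound, put

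$$\eta=48\varepsilon/\kappa,\qquad\beta=\kappa/2,\qquad\tau=\beta\eta=24\varepsilon,\qquad H=6/\tau,$$

and take $n,J$ from Lemma 4.1. Suppose that some method succeeds within $Jn$ rounds. After dilation by $H$, it finds $x^*$ to within $H\varepsilon=1/4$ whenever (1.3) holds and $\|x^*\|\le H$.

Write points as $(y,s,t)\in\mathbb R^{N-2}\times\mathbb R\times\mathbb R$. Given a convex function $f$ on $\mathbb R^{N-2}$, run the method on the subgradient projection of

$$\Phi(y,s,t)=H+\beta\big(f(y)+\eta|s|\big)-t,$$

using the subgradient $(\beta f'(y),\beta\eta\operatorname{sgn}s,-1)$. Each evaluation needs one query to $f$. By Theorem 4.1, there is a 1-Lipschitz polyhedral convex $f$ which is nonnegative at all these queries and satisfies $f(z)\le-\eta$ for some $z\in B$. Define

$$\Phi_\pm(y,s,t)=H+\beta\max\{f(y)+\eta|s|,\ \pm\eta s\}-t .$$

At each query the first entry attains the maximum. We may therefore select subgradients so that the subgradient projections $T_+$ and $T_-$ both give the answers already received. The method returns the same point for both.

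The subgradients of $\Phi_\pm$ have squared norm at most $\beta^2(1+\eta^2)+1\le\kappa^2$. Increasing the coordinate $t$ shows that

$$\operatorname{dist}(x,\operatorname{Fix}T_\pm)\le\max\{\Phi_\pm(x),0\}\le\kappa\|T_\pm x-x\|.$$

So both operators satisfy (1.3).

The point $(z,\mp\frac12,H-\frac\tau2)$ is fixed by $T_\pm$. Hence the minimal norm solution $x_\pm^*$ satisfies

$$\|x^*_\pm\|^2\le\tfrac54+(H-\tau/2)^2\le H^2-\tfrac92 .$$

A fixed point of $T_\pm$ with $\pm s\ge-1/4$ has $t\ge H-\tau/4$, and so has squared norm at least $H^2-3$. Thus $x_+^*$ has $s<-1/4$, whereas $x_-^*$ has $s>1/4$. No point is within $1/4$ of both, which is a contradiction.

We conclude that $\mathcal R>Jn$. Lemma 4.1 and the inequality $\log(1+u/48^2)\ge48^{-2}\log(1+u)$ finish the proof. □

**Corollary 4.1.** *Let $M\ge M_0$ and $0<\varepsilon\le10^{-8}$. Let $\mathcal R'$ be the least number of rounds in which a deterministic method, making $Q$ value-and-subgradient queries per round, minimizes every 1-Lipschitz convex function on $\mathbb R^N$ over $B$ to within $\varepsilon$. Then*

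$$cM\log\Big(1+\frac1{M\varepsilon^2}\Big)\le\mathcal R'\le C\min\Big\{\frac1{\varepsilon^2},\ M\log\frac1\varepsilon\Big\}.$$

*Proof.* Apply Lemma 4.1 with $\eta=2\varepsilon$. A method with fewer than $Jn$ rounds can query its output in one further round. Theorem 4.1 then shows that it fails on some function.

The bound $C/\varepsilon^2$ is attained by the projected subgradient method [21]. For the other upper bound, run Algorithm 1 with $P_0=B$ and the cuts $\langle f'(x),y-x\rangle\le-\varepsilon/2$, and return the query with the least value of $f$. Let $z$ minimize $f$ over $B$. If no query is $\varepsilon$-optimal, then the set $z+\frac\varepsilon4(B-z)$ survives all the cuts. The volume comparison in Theorem 3.2 gives the result. □

**Remark 4.1.** Determinism cannot be dropped from Corollary 4.1. For polynomial $Q$, large $N$ and $\varepsilon=N^{-1/2}$, the corollary gives $\mathcal R'\asymp N$, while the randomized method of [6] takes $\tilde O(N^{2/3})$ rounds.

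## 5. Fixed points of nonexpansive operators

Subgradient projections need not be nonexpansive. For a nonexpansive $T$ with a fixed point in $B$, Halpern's iteration from the origin has residual at most $2/(n+1)$ after $n$ steps [15]. This is optimal for deterministic sequential methods in sufficiently high dimension [23]. We show that its order remains optimal for deterministic parallel methods in dimension proportional to $n\log(nQ)$.

Call two pairs $(x,y)$ and $(x',y')$ *compatible* if $\|y-y'\|\le\|x-x'\|$. We need a refinement of the one-point extension step in Kirszbraun's theorem.

**Lemma 5.1.** *Let $(x_i,y_i)\in\mathbb R^N\times\mathbb R^d$, $1\le i\le p$, be mutually compatible. Let $U:\mathbb R^N\to\mathbb R^d$ be linear with $\|U\|<1$, and let $x\in\mathbb R^N$. Then there are $y\in\operatorname{span}\{y_1,\dots,y_p\}+\operatorname{ran}U$ and $x_0\in\mathbb R^N$ such that:*

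(i) *$(x,y)$ is compatible with $(x_i,y_i)$ for $1\le i\le p$;*

(ii) *every pair compatible with these $p$ pairs and with $(x_0,Ux_0)$ is compatible with $(x,y)$.*

*Proof.* For $t=(t_0,\dots,t_p)$ in the standard simplex $\Delta$, put

$$u=x-\sum_{i\ge1}t_ix_i,\qquad y=Uu+\sum_{i\ge1}t_iy_i .$$

Define $e_0(t)=0$, and $e_i(t)=\|y-y_i\|^2-\|x-x_i\|^2$ for $i\ge1$. By Brouwer's theorem, the map $t\mapsto P_\Delta(t+e(t))$ has a fixed point. At this point, $t_i>0$ implies $e_i=\max_je_j$. Write $V_x=\frac12\sum_{i,j\ge0}t_it_j\|x_i-x_j\|^2$, and define $V_y$ likewise, where $x_0$ is specified below and $y_0=Ux_0$.

Suppose first that $t_0=0$, and take $x_0=0$. Then

$$0\le\max_je_j=\sum_it_ie_i=\big(\|Uu\|^2-\|u\|^2\big)+(V_y-V_x).$$

Both brackets are nonpositive. Hence $\max_je_j=0$, $u=0$ and $V_y=V_x$.

Suppose next that $t_0>0$. Then $\max_je_j=0$, and we take $x_0=u/t_0$. For $i,j\ge1$ in the support of $t$, the equalities $e_i=e_j=0$ and compatibility give

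$$\langle y-y_i,y-y_j\rangle\ge\langle x-x_i,x-x_j\rangle.$$

We have $t_0(y_0-y)=\sum_{i\ge1}t_i(y-y_i)$, and similarly for $x$. It follows that $\|y_0-y\|\ge\|x_0-x\|$, and so

$$V_y=\sum_{i\ge0}t_i\|y_i-y\|^2\ge\sum_{i\ge0}t_i\|x_i-x\|^2=V_x.$$

In both cases (i) holds, $(x,y)=\sum_{i\ge0}t_i(x_i,y_i)$, and $V_y\ge V_x$. For a pair $(x',y')$ as in (ii), we obtain

$$\|y-y'\|^2=\sum_{i\ge0}t_i\|y_i-y'\|^2-V_y\le\sum_{i\ge0}t_i\|x_i-x'\|^2-V_x=\|x-x'\|^2.\qquad\square$$

**Theorem 5.1.** *Let $n\ge2$ and $N\ge4n\log(4nQ)$. For every deterministic method with $Q$ evaluations per round, there is a $(1-1/n)$-Lipschitz operator $T$ on $\mathbb R^N$, with fixed point $z\in B$, such that every point $x$ queried in the first $n$ rounds satisfies*

$$\|x-z\|\ge2^{-9},\qquad\|x-Tx\|\ge2^{-9}/n .$$

*Proof.* Put $\theta=1-1/n$ and $a_j=\theta^{2j-2}/\sqrt{2n}$. Let $v_1,\dots,v_{2n}$ be a uniformly random orthonormal system, and put $z=\sum_ja_jv_j\in B$. We construct a nonexpansive map $D:\mathbb R^N\to\mathbb R^{2n-1}$ with $Dz=\theta(a_1,\dots,a_{2n-1})$. The operator

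$$Tx=a_1v_1+\theta\sum_{j=1}^{2n-1}(Dx)_j\,v_{j+1}$$

is then $\theta$-Lipschitz and fixes $z$.

In round $k$, define $D$ at the queries one at a time. To do so, apply Lemma 5.1 to all the pairs defined so far, with

$$U_kx=\theta\big(\langle v_1,x\rangle,\dots,\langle v_{k-1},x\rangle,0,\dots,0\big).$$

By induction, the values of $D$ in round $k$ are supported on the first $k-1$ coordinates, and the answers $Tx$ depend only on $v_1,\dots,v_k$. The queries of round $k$ and their auxiliary points $x_0$ depend only on $v_1,\dots,v_{k-1}$.

Let $\Pi_k$ be the projection onto $\{v_1,\dots,v_{k-1}\}^\perp$. Given these vectors, $\Pi_kz$ is uniform on a sphere in a subspace of dimension at least $N/2$. Since $2nQe^{-N/(4n)}<1$, Proposition 2.2(v) provides a realization in which

$$\langle\Pi_k\xi,\Pi_kz\rangle\le n^{-1/2}\|\Pi_k\xi\|\,\|\Pi_kz\|$$

for every $k\le n$ and every query or auxiliary point $\xi$ of round $k$. For these points,

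$$\|\Pi_k(\xi-z)\|^2\ge\theta\|\Pi_kz\|^2. \tag{5.1}$$

With the prescribed value of $Dz$, it follows that

$$\|U_kx_0-Dz\|^2\le\theta^2\|(I-\Pi_k)(x_0-z)\|^2+\theta^2\|\Pi_kz\|^2\le\|x_0-z\|^2 .$$

By Lemma 5.1(ii) and induction, $(z,Dz)$ is compatible with all the pairs that we defined. Kirszbraun's theorem now extends $D$ to $\mathbb R^N$.

Finally, $\theta^n\ge1/4$, so $\|\Pi_kz\|^2\ge\theta^{8n}/2\ge2^{-17}$ for $k\le n$. By (5.1), every query satisfies $\|x-z\|\ge2^{-9}$. The residual bound follows from $\|x-Tx\|\ge(1-\theta)\|x-z\|$. □

## 6. Conclusion

Under the assumptions of Theorem 4.2, the deterministic parallel complexity of (1.1) is governed by the single quantity $M=N^2/(N+\log^2Q)$. The iteration (1.2) is optimal in order when $\kappa/\varepsilon\le\sqrt M$, and Algorithm 1 is optimal in order when $\kappa/\varepsilon\ge M$.

Three questions remain. Between these two ranges our bounds differ by a factor $O(\log M)$, which we have not removed. Algorithm 1 is efficient only in its number of rounds, and we make no claim about the cost of constructing its nets. Finally, our lower bounds concern deterministic methods, and they do not determine the randomized parallel complexity of (1.1).
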